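# Training Before the Risk Is Known: Sharp Library Sizes for Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time risk adaptation reuses frozen risk-neutral policies under a hazard map or risk functional that is announced after training. Existing guarantees assume that the library is already close to what deployment will need. We determine how many source tasks it takes to be ready for every target. For any list of source rewards, we give an exact formula for the minimax regret of zero-update deployment over environments with coverage at most $C$. For hazard maps, the formula ties library size to one-way communication complexity. For successor features in dimension $d$, the standard bound needs $(2/\varepsilon)^{d-1}$ sources to certify error $\varepsilon$. We show that the optimal number is

$$d\cdot C^{(1+o(1))(1+1/\varepsilon^2)}$$

when $C$ is large and $d\gg\varepsilon^{-2}\log C$, and we find the exponent for all large $d$ and $C$. One list of uniformly random tasks attains it, simultaneously for every environment, initial distribution, and Lipschitz risk of the successor features. No deployment rule improves the exponent, and risk-aware training still needs $C^{\Omega(1/\varepsilon^2)}$ sources to span an equally accurate hull.

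## 1 Introduction

An agent's safety specification often arrives after its training has ended. TRAM, introduced by Chehade et al. [1], handles this by training a library of *source policies* without any risk penalty and combining them once the risk is known. This works only if the library contains the right behaviors. Theorem 4.3 of [1] shows that risk-neutral sources are the best choice *provided* their occupancy hull contains the hulls of all alternatives, and the authors name library coverage as a main limitation. The underlying design question is left open: which risk-neutral tasks, and how many, prepare an agent for a risk it has not seen?

**Why covering the task space is too costly.** The successor-feature guarantees in [1, 2] require a source task close to each target. With $d$ reward features, this takes exponentially many sources. Closeness is stronger than necessary. A source task that is almost orthogonal to the target is still a noisy copy of it, and its optimal policy fails only if the agent can steer toward places where the noise is large.

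**Proposed approach.** We measure that ability to steer by the *coverage* $C$ of the environment. Roughly, an agent can exploit reward errors that occur with probability $1/C$, but cannot exploit much rarer ones. We make this statement exact. Library design then becomes a coding problem, which we solve for successor features.

**Contributions.** **Problem:** we formulate the minimax size of a source library chosen before the environment and the risk are known. **Characterization:** we compute the minimax regret of every source list (Theorem 4.1) and determine which hazard classes admit small libraries (Corollary 4.2). **Main theorem:** for successor features, the optimal size is linear in $d$ at fixed coverage and accuracy, and we find its exact exponent (Theorem 4.3). **Risk:** this library is near-optimal for every Lipschitz risk (Corollary 4.4). In high dimension, risk-aware training improves the hull error by at most a constant factor (Theorem 4.5).

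## 2 Related Work

**Successor features and safe transfer.** Barreto et al. [2] introduced generalized policy improvement (GPI) and bounded its loss by the distance to the nearest source task. Feng et al. [3] extend this bound to constrained tasks, and [1] extends it to occupancy risks with an additive penalty term. Zero-shot methods commonly sample training tasks uniformly from a sphere [4]. We show that this choice attains the optimal exponent.

**Choosing a library.** Convex coverage sets and behavior bases are constructed for a given environment and aim at exact optimality [5, 6]. A library of $d$ policies suffices under a strong independence assumption on the features [7]. Policy committees and task-space complexity cover tasks by similarity or performance [8, 9]. Our coverage parameter is a discounted version of the coverability coefficient of Xie et al. [10], which was introduced to study exploration.

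**Convex geometry and communication.** Approximating a convex body by few of its points is classical [11]. For one known environment and one initial distribution, a bound of the form $C^{O(1/\varepsilon^2)}$ can be derived from Sudakov's inequality [12]. That argument gives neither a common list for all environments nor the exponent. Using a well-correlated random vector as a noisy copy of an input is familiar from communication protocols [13, 14], and our factor $d$ resembles the cost of private randomness in Newman's theorem [15]. The signed sums in our lower bound are in the spirit of Bang's plank lemma [16].

**Table 1: Guarantees for all linear targets.**

| Approach | Number of sources | Tasks chosen without the dynamics |
|---|---|---|
| Nearest-task bounds [1, 2] | at least $(2/\varepsilon)^{d-1}$ | yes |
| Convex coverage sets [5] | can be exponential in $d$ | no |
| **This paper** (large $C$ and $d$) | at most $d\,C^{(1+o(1))(1+1/\varepsilon^2)}$ | yes |

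## 3 Problem Formulation

### 3.1 Deployment Setting

**Environments.** An environment is a finite discounted MDP, with any discount $\gamma\in(0,1)$ and possibly state-dependent action sets. Each state–action pair carries a *label* in a set $\mathcal X$, such as a position or a feature vector. Rewards are functions on $\mathcal X$.

Given an initial distribution, let $d^\pi$ be the normalized discounted occupancy of a policy $\pi$, and let $\nu^\pi$ be the induced distribution of labels. The normalized return for reward $r$ is $\langle r,\nu^\pi\rangle$. The environment has *coverage at most* $C\ge1$ if

$$\sum_{x\in\mathcal X}\max_\pi\nu^\pi(x)\le C \tag{3.1}$$

from every initial state, and hence from every initial distribution.

Coverage need not grow with the number of states or features. With $A$ actions, it is at most $kA$ if the transition kernel has rank $k$. The same holds if the state consists of a controlled part with $k$ values and an arbitrary exogenous part (cf. [10]).

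**Sources.** A *source list* is a sequence $Z=(z_1,\dots,z_n)$ of rewards. Its library consists of stationary policies $\pi_j$, each optimal for $z_j$ from every state, with ties broken arbitrarily. This is the source assumption of [1].

**Zero-update deployment.** A deployment rule receives the target $r$, the labeled state–action space, the source policies, their occupancies $d^{\pi_j}$, and their action values for every reward on $\mathcal X$. It may randomize and use its own history. It does not receive the transition kernel. GPI, TRAM, and mixtures of sources are all rules of this kind. Define

$$\operatorname{Reg}_C(Z,r)=\inf_{\text{rules}}\ \sup\Big\{\max_\pi\langle r,\nu^\pi\rangle-\langle r,\nu^{\text{rule}}\rangle\Big\},$$

where the supremum is over environments of coverage at most $C$, initial distributions, and libraries for $Z$.

### 3.2 Why Nearest-Task Bounds Fail in High Dimension

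In the *successor-feature setting*, $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$. Source and target rewards are linear and are identified with unit vectors $z_j$ and $w$. The successor feature $\psi^\pi$ is the mean of $\nu^\pi$.

The bound of [2], and Corollary 4.4 of [1] without a risk term, give regret at most $2\min_j\|w-z_j\|$. Making this at most $\varepsilon<1$ for all $w$ requires $n\ge(2/\varepsilon)^{d-1}$. Any list of subexponential size is nearly orthogonal to some target, and for that target the bound is vacuous.

## 4 Risk-Neutral Libraries for Unknown Risks

### 4.1 When and Why a Library Works: An Exact Formula

Rescaling or shifting a reward preserves its optimal policies. We therefore call a random reward $\hat z=\alpha_Jz_J+\beta_J$ a *surrogate*, where $J$ is a random index in $[n]$, $\alpha_j\ge0$, and $\beta_j\in\mathbb R$.

> **Theorem 4.1 (Minimax regret of a source list).** For finite $\mathcal X$ and all $Z$, $r$, and $C\ge1$,
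> $$\operatorname{Reg}_C(Z,r)=\inf_{\hat z,\ b\in\mathbb R}\Big\{b+C\max_{x\in\mathcal X}\Big[\mathbb E\big(\hat z(x)-r(x)\big)_++\big(r(x)-\mathbb E\hat z(x)-b\big)_+\Big]\Big\}.$$
> Both GPI and running the best single source attain this minimax value.

The formula treats the two kinds of error differently. An expected overestimate of the reward is multiplied by $C$, because a source can seek it out. An average underestimate can be absorbed into $b$ and is charged only once.

**Hazard maps.** Let $\mathcal H$ be a family of subsets of a finite set $\mathcal X$. Let $n_{\mathcal H}$ be the length of the shortest list with $\operatorname{Reg}_C(Z,-\mathbf 1_H)\le\varepsilon$ for all $H\in\mathcal H$.

Let $B(a,a')$ be the smallest size of a family of subsets of $\mathcal X$ with the following property. For each $H\in\mathcal H$, some random member $S$ satisfies $\Pr(x\in S)\le a$ for every $x\notin H$, and $\Pr(x\notin S)\le a'$ for every $x\in H$. Such a family is a Bloom filter [17] that allows rare false negatives. The quantity $\mathrm{CC}(\mathcal H)=\log B(1/3,1/3)$ is the one-way communication cost of deciding $x\in H$, with a randomized sender and a deterministic receiver.

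> **Corollary 4.2 (Hazard classes).** For $C\ge2$ and $0<\varepsilon\le1/21$,
> $$\sqrt{B(7\varepsilon,\,11\varepsilon/C)/22}\ \le\ n_{\mathcal H}\ \le\ B\big(\varepsilon/2,\,\varepsilon/(2C)\big).$$
> In particular, $\tfrac12\mathrm{CC}(\mathcal H)-O(1)\le\log n_{\mathcal H}\le O\big(\mathrm{CC}(\mathcal H)\log(C/\varepsilon)\big)$.

Fix $C$ and $\varepsilon$. By fingerprinting, hazards occupying a bounded number of arbitrary locations need only $\operatorname{polylog}|\mathcal X|$ sources. In contrast, a circular barrier with $N$ distinguishable radii needs $N^{\Omega(1)}$ sources, because comparing two numbers in $[N]$ has one-way cost $\Omega(\log N)$ [18].

### 4.2 Successor Features: The Optimal Library Size

In the setting of Section 3.2, with natural logarithms, put

$$R=\sqrt{1-C^{-2/d}},\qquad \Phi=\min\Big\{\log C+\frac d2\log\Big(1+\frac{R^2}{\varepsilon^2}\Big),\ \ \frac d2\log\Big(1+\frac1{\varepsilon^2}\Big)\Big\}.$$

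> **Theorem 4.3 (Sharp library size).** For every $\eta\in(0,1)$ there is $K$ such that the following holds for all $d,C\ge K$ and all $\varepsilon\in(0,1)$.
>
> **(i)** Let $n\ge d\,e^{(1+\eta)\Phi}$, and draw $z_1,\dots,z_n$ independently and uniformly from the unit sphere. With probability at least $1-e^{-d}$, we have $\operatorname{Reg}_C(Z,w)\le\varepsilon$ for every unit $w$.
>
> **(ii)** Let $n\le d\,e^{(1-\eta)\Phi}$. Every list of $n$ unit vectors has a unit target $w$ with $\operatorname{Reg}_C(Z,w)>\varepsilon$. Moreover, there is a single environment of coverage at most $C$ in which every such list has an initial state and a unit target on which all its sources lose more than $\varepsilon$.

Since $dR^2\le2\log C$, we always have $\Phi\le(1+\varepsilon^{-2})\log C$. The two sides are asymptotically equal when $d\gg\varepsilon^{-2}\log C$, which gives the formula in the abstract. Regret is nondecreasing in $C$, so $O(d)$ sources also suffice for every fixed $C<K$.

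The last sentence of (ii) covers source tasks selected with full knowledge of the environment. That knowledge does not improve the exponent if the source hull must be accurate from every state.

**Proof mechanism and scope.** A source correlated with $w$ is proportional to $w+\xi$ with $\xi\perp w$. The noise $\xi$ may be much longer than $w$, but it is nearly isotropic, and coverage limits what a policy can gain from it. In high dimension, a fraction of about $C^{-1/\varepsilon^2}$ of random sources is sufficiently correlated with $w$. An environment designed against the list can defeat roughly $dC$ of these as well. The two effects give the two factors in the library size.

The lower-bound environments have large action sets. At a fixed discount, their regret is multiplied by $\gamma^2$. Appendix A contains all proofs.

### 4.3 Why Risk-Neutral Sources Are Enough

Theorem 4.3 concerns linear targets, but the same library also handles nonlinear risks.

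> **Algorithm 1: Deployment from a random risk-neutral library**
>
> *Before the risk is known*
> 1. Draw $z_1,\dots,z_n$ uniformly from the unit sphere and train $\pi_j$ on $z_j$.
> 2. Cache $\psi^{\pi_j}$ and $d^{\pi_j}$ for the initial distribution.
>
> *At deployment, given a reward $w$, a risk $\rho$, and a weight $c\ge0$ or tolerance $\delta$*
>
> 3. Over mixtures $\psi=\sum_j\omega_j\psi^{\pi_j}$, maximize $\langle w,\psi\rangle-c\rho(\psi)$, or maximize $\langle w,\psi\rangle$ subject to $\rho(\psi)\le\delta$.
> 4. In state $s$, follow source $j$ with probability proportional to $\omega_j\sum_a d^{\pi_j}(s,a)$.

Step 4 is the classical way to realize an occupancy measure [19]. Step 3 is a convex program when $\rho$ is convex.

> **Corollary 4.4 (All Lipschitz risks at once).** On the event of Theorem 4.3(i), the following holds for every environment of coverage at most $C$, every initial distribution, every $w\in\mathbb R^d$, and every $L$-Lipschitz function $\rho$ on the unit ball.
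>
> The deployed occupancy is exactly $\sum_j\omega_jd^{\pi_j}$. Its penalized objective is within $(\|w\|+cL)\varepsilon$ of the optimum over all policies. If some policy has risk at most $\delta-L\varepsilon$, the constrained version has realized risk at most $\delta$ and loses at most $\|w\|\varepsilon$ in return against every such policy.

The stitching mismatch of [1] is therefore zero, and the comparator is the optimal policy for the requested risk. Convexity of $\rho$ is not needed for the guarantee. It remains to ask whether another kind of training could produce a much better hull.

> **Theorem 4.5 (Arbitrary training).** Let $C\ge16$ be an integer, $0<\varepsilon\le1/5$, and $d\ge\varepsilon^{-2}\log C$. There are an environment of coverage at most $C$ and an initial state with the following property. If every achievable successor feature is within $\varepsilon$ of the convex hull of $\psi^{\pi_1},\dots,\psi^{\pi_n}$, for arbitrary policies $\pi_j$, then $n\ge C^{1/(200\varepsilon^2)}$.

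Take $d$ and $C$ large and $\max\{d^2,C\}\le n\le e^{d/201}$. Theorems 4.3 and 4.5 show that the best worst-case hull error of $n$ sources is

$$\Theta\Big(\sqrt{\log C/\log n}\Big),$$

whether or not training may be risk-aware. This establishes the design principle of [1] up to a constant factor, with no hull-inclusion hypothesis.

Some restriction on the regime is necessary. Fix large $d$ and $C$ and let $\varepsilon\to0$. Theorem 4.3 then requires roughly $\varepsilon^{-d}$ risk-neutral tasks. The construction of Bronshtein and Ivanov [11] uses only $O(\varepsilon^{-(d-1)/2})$ nearest-point projections, and these correspond to policies trained with quadratic risks.

## 5 Conclusion

Coverage determines how well a frozen library can prepare for an unknown risk. We gave an exact regret formula for arbitrary source rewards and a sharp library size for successor features. Uniformly random risk-neutral tasks attain that size, which is linear in the feature dimension. **Limitations.** The dependence on $1/\varepsilon^2$ is exponential, as it must be in the worst case. The sharp exponent is proved for linear source tasks, and we do not know whether nonlinear ones improve it. Sources must be trained accurately: a training error $\zeta$ can add up to $\zeta(1+\varepsilon\sqrt d)$ to our bound (Appendix A.4). Risks that depend on whole trajectories, such as return CVaR, are not covered.

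## References

[1] M. Chehade, A. S. Bedi, S. Chakraborty, A. Zhang, H. Zhu. TRAM: Test-time risk adaptation with mixture of agents. arXiv:2408.08812.

[2] A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.

[3] Z. Feng, B. Zhang, J. Bi, H. Soh. Safety-constrained policy transfer with successor features. arXiv:2211.05361.

[4] A. Touati, J. Rapin, Y. Ollivier. Does zero-shot reinforcement learning exist? ICLR, 2023.

[5] L. N. Alegre, A. L. C. Bazzan, B. C. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. ICML, 2022.

[6] L. N. Alegre, A. L. C. Bazzan, A. Barreto, B. C. da Silva. Constructing an optimal behavior basis for the option keyboard. NeurIPS, 2025.

[7] S. Alver, D. Precup. Constructing a good behavior basis for transfer using generalized policy updates. ICLR, 2022.

[8] L. Ge et al. Learning policy committees for effective personalization in MDPs with diverse tasks. arXiv:2503.01885.

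[9] J.-H. Cho, H. Zhang, S. Du, R. Dong, C. Wu. Formalizing and estimating task-space complexity for zero-shot generalization. arXiv:2606.20967.

[10] T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

[11] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J., 1975.

[12] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] R. Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.

[14] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.

[15] I. Newman. Private vs. common random bits in communication complexity. Inform. Process. Lett., 1991.

[16] T. Bang. A solution of the "plank problem". Proc. Amer. Math. Soc., 1951.

[17] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. Comm. ACM, 1970.

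[18] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. J. Comput. System Sci., 1998.

[19] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

[20] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.

[21] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.

---

# Appendix

## A Proofs and Technical Guarantees

### A.1 From Environments to Screens

Fix $Z$, $r$, and $C$. A *screen* is a tuple of finitely supported probability measures $\nu_*,\nu_1,\dots,\nu_n$ on $\mathcal X$, all dominated pointwise by one measure $\mu$ of mass at most $C$, such that

$$\langle z_j,\nu_j\rangle\ge\langle z_j,\nu_*\rangle\qquad\text{for all }j.$$

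Its *height* is $g=\min_j\langle r,\nu_*-\nu_j\rangle$. A screen offers each source an alternative that it likes at least as much as $\nu_*$, but that is worse for the target by at least $g$.

> **Lemma A.1 (Regret equals height).** For any $\mathcal X$, $\operatorname{Reg}_C(Z,r)$ is the supremum of the heights of screens. It is also the worst-case regret of GPI and of the best single source.

*Proof.* In any environment, the label occupancies of a target-optimal policy and of the sources form a screen by (3.1). Its height is the regret of the best source. GPI does at least as well as every source from every state [2, Theorem 1]. This proves the upper bound.

Conversely, take a screen of height $g>0$. Create one absorbing state for each label in its support. Add three states $s_0,s_1,s_2$, all of whose actions carry a fixed label $x_0$.

- At $s_1$ and $s_2$, exit $j\in[n]$ leads to an absorbing state drawn from $\nu_j$.
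- At $s_2$, one extra action leads to an absorbing state drawn from $\nu_*$.
- At the initial state $s_0$ there are a default action and $M$ keys. One key leads to $s_2$, and all other actions lead to $s_1$.

Every label occupancy from $s_0$ is dominated by $(1-\gamma^2)\mathbf 1_{x_0}+\gamma^2\mu$. From $s_1$ and $s_2$ the same holds with $\gamma$ in place of $\gamma^2$. Hence coverage is at most $C$.

Let source $j$ take the default action at $s_0$. At both $s_1$ and $s_2$, let it take the same exit $i$ maximizing $\langle z_j,\nu_i\rangle$. This policy is optimal from every state. Its occupancy and action values do not depend on which key is correct.

Averaged over a uniformly random correct key, any rule therefore reaches $s_2$ with probability at most $1/M$. For some key, its regret is at least $\gamma^2(1-1/M)g$. Let $M\to\infty$ and $\gamma\to1$. ∎

### A.2 The Exact Formula and Hazard Classes

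**Proof of Theorem 4.1.** For finite $\mathcal X$, maximizing the height is a feasible, bounded linear program. Let $\Omega$ be the polytope of tuples $(\mu,\nu_*,\nu_1,\dots,\nu_n)$ satisfying only the probability, domination, and mass constraints.

Dualize $g\le\langle r,\nu_*-\nu_j\rangle$ with multipliers $p_j\ge0$, which must sum to one. Dualize the source inequalities with multipliers $\lambda_j\ge0$. Strong duality gives

$$\operatorname{Reg}_C(Z,r)=\min_{p,\lambda}\max_\Omega\sum_j\langle\lambda_jz_j-p_jr,\ \nu_j-\nu_*\rangle .$$

The inner maximum is continuous in $(p,\lambda)$. We may thus take the infimum over strictly positive $p$ and write $\lambda_j=p_j\alpha_j$.

Now dualize the $n+1$ constraints that the measures have total mass one. Put $e_j=\alpha_jz_j+\beta_j-r$ and $\bar e=\sum_jp_je_j$. As $\beta$ and $b$ vary freely, the Lagrangians are exactly

$$b+\sum_jp_j\langle e_j,\nu_j\rangle+\langle-\bar e-b,\ \nu_*\rangle .$$

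Maximizing over $0\le\nu_j,\nu_*\le\mu$ gives

$$b+\sum_x\mu(x)\Big[\sum_jp_je_j(x)_++(-\bar e(x)-b)_+\Big].$$

Maximizing over $\mu\ge0$ of mass at most $C$ gives the expression in the theorem, and strong duality applies again. Surrogates with some $p_j=0$ do not lower the infimum, by continuity. The claim about GPI and the best source is Lemma A.1. ∎

**Proof of Corollary 4.2.** For the upper bound, use the sources $-\mathbf 1_S$ for $S$ in the family. Theorem 4.1 with $b=\varepsilon/2$ gives regret at most $\varepsilon/2+C\cdot\varepsilon/(2C)=\varepsilon$.

For the lower bound, take a successful list of length $n$. For each $j$, take the sublevel sets of $z_j$ at $20n+1$ equally spaced thresholds from $\min z_j$ to $\max z_j$. Together with $\varnothing$, these form a family of at most $22n^2$ sets, which includes $\mathcal X$.

Fix $H$ and $r=-\mathbf 1_H$. Choose $\hat z$ and $b$ with $b+Ch\le2\varepsilon$, where $h\ge0$ is the maximum over $x$ in Theorem 4.1. Write $e=\hat z-r$. For every $x$,

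$$\mathbb E\,e(x)_+\le h,\qquad 0\le\mathbb E\,e(x)_-=\mathbb E\,e(x)_+-\mathbb E\,e(x)\le h+b\le2\varepsilon .$$

Hence $(C-1)h\le2\varepsilon$, so $h\le4\varepsilon/C\le2\varepsilon$.

Call $j$ *heavy* if $\Pr(J=j)\ge\varepsilon/n$. For heavy $j$ we have $|e_j|\le2n$ everywhere, so $\hat z_j=\alpha_jz_j+\beta_j$ has oscillation at most $5n$. In the units of $\hat z_j$, consecutive thresholds are at most $1/4$ apart. The family therefore contains a set $S_j$ with

$$\{\hat z_j\le-5/8\}\subseteq S_j\subseteq\{\hat z_j\le-3/8\}.$$

The other indices have total probability at most $\varepsilon$. For them, put $S_j=\mathcal X$.

By Markov's inequality, $S_J$ misses a given $x\in H$ with probability at most $\frac83h\le11\varepsilon/C$. It contains a given $x\notin H$ with probability at most $\frac83\cdot2\varepsilon+\varepsilon\le7\varepsilon$. This proves the first display.

Both error probabilities are at most $1/3$, which gives the lower bound in terms of $\mathrm{CC}(\mathcal H)$. The upper bound follows by taking the pointwise majority of $O(\log(C/\varepsilon))$ independent sets. ∎

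### A.3 Spherical Estimates

In Appendices A.3–A.5, $\eta$ is fixed and $\min\{d,C\}$ is sufficiently large. All $o(1)$ terms refer to $\min\{d,C\}\to\infty$ and are uniform in $\varepsilon\in(0,1)$. Put

$$\Psi(\tau)=\tfrac d2\log(1+\tau^2),\qquad\Phi_1=\log C+\Psi(R/\varepsilon),\qquad\Phi_2=\Psi(1/\varepsilon)>d/3 .$$

Then $\Phi=\min\{\Phi_1,\Phi_2\}\to\infty$. From $\frac12\min\{y,1\}\le1-e^{-y}\le y$ we get

$$\tfrac12\min\{d,2\log C\}\le dR^2\le2\log C, \tag{A.1}$$

so $dR^2\to\infty$. By concavity of the logarithm, $\Psi(\lambda\tau)\le\lambda^2\Psi(\tau)$ for $\lambda\ge1$, and the reverse inequality holds for $0\le\lambda\le1$.

We use the cap estimate of [20, Lemma 2.1]. If $U$ is uniform on the unit sphere of $\mathbb R^m$ and $\sqrt{2/m}\le s<1$, then

$$\frac{(1-s^2)^{(m-1)/2}}{6s\sqrt m}\le\Pr(U_1\ge s)\le\frac{(1-s^2)^{(m-1)/2}}{2s\sqrt m}. \tag{A.2}$$

> **Lemma A.2 (Cap measure).** Let $q(\tau)$ be the probability that the angle between a uniform unit vector in $\mathbb R^d$ and a fixed one has cotangent at least $\tau$. Uniformly for $\tau\ge R/2$,
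> $$e^{-(1+o(1))\Psi(\tau)}\le q(\tau)\le(1+\tau^2)^{-(d-1)/2}.$$

*Proof.* Apply (A.2) with $s^2=\tau^2/(1+\tau^2)$. We have $dR^2/5\le ds^2\le2\Psi(\tau)$, and the left side tends to infinity. Thus (A.2) applies, and its denominators lie between $1$ and $6\sqrt{2\Psi(\tau)}$. ∎

> **Lemma A.3 (Random lists).** Let $d$ and $\ell=\log(n/d)$ be large, and put $k=\lceil12d\ell\rceil$. Let $P$ be the uniform measure on the sphere, and draw $z_1,\dots,z_n$ independently from it. With probability at least $1-e^{-d}$:
>
> **(a)** For every intersection $A$ of two halfspaces, $\ \frac12nP(A)-k\le\#\{j:z_j\in A\}\le2nP(A)+k$.
>
> **(b)** For every set $I$ of at most $k$ indices, $\ \|\sum_{j\in I}z_j\|\le4k\sqrt{\ell/d}$.

*Proof.* (a) We use the relative Vapnik–Chervonenkis inequalities [21, Theorem 5.1]. Suppose a class of sets has at most $G$ traces on any $2n$ points, and put $\kappa=\log(4G/\delta_0)/n$. Let $P_n$ be the empirical measure. Then each of

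$$P-P_n\le2\sqrt{\kappa P},\qquad P_n-P\le2\sqrt{\kappa P_n}$$

holds throughout the class with probability at least $1-\delta_0$. These imply $P\le2P_n+4\kappa$ and $P_n\le2P+4\kappa$. By Sauer's lemma we may take $G=(2en/(d+1))^{2(d+1)}$. With $\delta_0=e^{-d}/4$, we have $4n\kappa\le k$.

(b) For a unit vector $v$, the variable $\langle z_j,v\rangle$ is sub-Gaussian with variance proxy $1/d$. So $\sum_{j\in I}\langle z_j,v\rangle$ exceeds $2k\sqrt{\ell/d}$ with probability at most $e^{-2k\ell}$. Take a union bound over a $\frac12$-net of at most $5^d$ vectors $v$ and at most $(en/k)^k\le e^{k(\ell+1)}$ sets $I$. The failure probability is at most $e^{-d}/2$. The norm of a vector is at most twice its largest inner product with the net. ∎

### A.4 Proof of Theorem 4.3(i)

Adding sources cannot increase the maximal height, so take $n=\lceil de^{(1+\eta)\Phi}\rceil$. Then $\ell=O(\Phi)$ and $k=O(d\Phi)$. Assume the event of Lemma A.3. Fix any unit $w$ and any screen of height $g$, with dominating measure $\mu$ and means $\psi_*,\psi_j$. By Lemma A.1, it suffices to show $g\le\varepsilon$.

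**Step 1: Sources as noisy copies of the target.** Fix $\tau\ge R$, to be chosen below, and write $q=q(\tau)$. Consider the cap of unit vectors whose angle with $w$ has cotangent at least $\tau$. For $z$ in this cap, put

$$\xi(z)=z/\langle z,w\rangle-w .$$

Then $\xi(z)\perp w$ and $\|\xi(z)\|\le1/\tau$. For any $v$ and $t$, the part of the cap where $\langle\xi(z),v\rangle>t$ is cut out by one more halfspace, and likewise with $\ge$.

Write $\xi_j=\xi(z_j)$. Let $\mathcal J$ be the set of indices in the cap with $\langle\xi_j,\psi_*\rangle\ge0$. By symmetry and Lemma A.3(a),

$$|\mathcal J|\ge nq/4-k .$$

For $j\in\mathcal J$, the screen inequality reads $\langle w+\xi_j,\psi_j-\psi_*\rangle\ge0$. Therefore

$$g\le\langle w,\psi_*-\psi_j\rangle\le\langle\xi_j,\psi_j-\psi_*\rangle\le\langle\xi_j,\psi_j\rangle . \tag{A.3}$$

If $\Phi=\Phi_2$, choose $\tau=1/\varepsilon$. Lemma A.2 gives $nq\ge de^{\eta\Phi/2}>4k$, so $\mathcal J$ is nonempty. Then (A.3) gives $g\le\|\xi_j\|\le\varepsilon$.

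From now on let $\Phi=\Phi_1$. Choose $\tau=\lambda R/\varepsilon$ with $\lambda^2=1+\eta/3$. Lemma A.2 gives $q\ge e^{-(1+\eta/2)\Psi(R/\varepsilon)}$, so

$$nq\ge dC\,e^{\eta\Phi/2},\qquad|\mathcal J|\ge nq/8 . \tag{A.4}$$

**Step 2: Using coverage.** Put $b=R/\tau$. Since $\nu_j$ is a probability measure dominated by $\mu$,

$$\langle\xi_j,\psi_j\rangle\le b+\sum_v\mu(v)\big(\langle\xi_j,v\rangle-b\big)_+ .$$

Averaging (A.3) over $\mathcal J$ gives

$$g\le b+\frac{8C}{nq}\,\sup_{\|v\|\le1}\ \sum_{j:\,z_j\in\text{cap}}\big(\langle\xi_j,v\rangle-b\big)_+ . \tag{A.5}$$

The right side no longer involves the screen, which is why one list serves all environments.

**Step 3: Bounding the sum.** Fix $v$. We may assume $v\perp w$. Set aside the $k$ cap indices with the largest values of $\langle\xi_j,v\rangle$, or all of them if there are fewer than $k$.

For $z$ uniform in the cap, the direction of $\xi(z)$ is uniform in $w^\perp$. Let $U$ be uniform on the unit sphere of $\mathbb R^{d-1}$. By Lemma A.3(a), for every $t>0$, at most $2nq\Pr(U_1>t\tau)$ of the remaining indices have $\langle\xi_j,v\rangle>t$. Integrating over $t\ge b$ and using (A.2), these indices contribute at most

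$$\frac{2nq}{\tau}\int_R^1(1-s^2)^{(d-2)/2}\,ds\le\frac{2nq}{\tau R}\cdot\frac{(1-R^2)^{d/2}}{d}=\frac{2nq}{\tau RdC}.$$

The indices set aside contribute at most $6k\sqrt{\ell/d}/\tau$, as two cases show.

- If $\tau\le1$, then $\langle z_j,w\rangle\ge\tau/\sqrt2$ and $\langle\xi_j,v\rangle=\langle z_j,v\rangle/\langle z_j,w\rangle$. Apply Lemma A.3(b) to the indices with a positive term.
- If $\tau>1$, each term is at most $1/\tau$, and $\ell\ge\Psi(\tau)>d/3$.

Substituting into (A.5),

$$g\le\frac R\tau\Big(1+\frac{16}{dR^2}+\frac{48\,Ck\sqrt\ell}{nq\,R\sqrt d}\Big).$$

The second term in parentheses is $o(1)$ by (A.1). The third is $O(\Phi^{3/2}e^{-\eta\Phi/2})$ by (A.4). Hence $g\le(1+o(1))\varepsilon/\lambda\le\varepsilon$. ∎

**Inexact sources.** Suppose each source is only $\zeta$-optimal in normalized return. Then (A.3) gains the term $\zeta/\langle z_j,w\rangle\le\zeta(1+1/\tau)$. For both choices of $\tau$, this is at most $\zeta(1+\varepsilon\sqrt d)$.

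### A.5 Proof of Theorem 4.3(ii)

Since $\Phi$ is continuous in $\varepsilon$, after halving $\eta$ we may assume $n\le de^{(1-\eta)\Phi}$ with $\Phi$ evaluated at some $\varepsilon_1\in(\varepsilon,1)$. In this proof, $\Phi_1$ and $\Phi_2$ are also evaluated at $\varepsilon_1$. Fix $\varepsilon_0\in(\varepsilon,\varepsilon_1)$. Fix $\lambda\in(\frac12,1)$ with $\lambda^2>1-\eta$, depending only on $\eta$.

Given any list, we construct a screen of height $\varepsilon_0$.

**Step 1: Choosing the target.** Draw $w$ uniformly from the sphere. Almost surely,

$$z_j=w\cos\theta_j+u_j\sin\theta_j$$

with $\sin\theta_j>0$ and $u_j$ a unit vector in $w^\perp$. Put $t_j=\varepsilon_1\cot\theta_j$. Call $j$ *exceptional* if $t_j>\lambda R$, and *ordinary* otherwise.

By Lemma A.2 and $\Phi_2>d/3$,

$$\Pr(\max_jt_j>1)\le d\,e^{(1-\eta)\Phi_2-(1-1/d)\Phi_2}=o(1).$$

Let $\tau=\lambda R/\varepsilon_1$ and $T=\cot\theta_j$. Integrating the tail bound of Lemma A.2,

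$$\mathbb E[T^2\mathbf 1\{T>\tau\}]\le\Big(\tau^2+\frac{2(1+\tau^2)}{d-3}\Big)(1+\tau^2)^{-(d-1)/2}\le2\tau^2e^{-(1-\eta)\Psi(R/\varepsilon_1)}.$$

The last step uses $d\tau^2\to\infty$ and $(1-1/d)\lambda^2\ge1-\eta$. With $n\le de^{(1-\eta)\Phi_1}$ and (A.1), this gives

$$\mathbb E\sum_{j\text{ exceptional}}t_j^2\le2dR^2C^{1-\eta}\le4C^{1-\eta}\log C=o(C).$$

By Markov's inequality we can therefore fix $w$ such that

$$\max_jt_j\le1,\qquad\sum_{j\text{ exceptional}}t_j^2\le C/100 . \tag{A.6}$$

Let $\nu_*$ be the point mass at $\varepsilon_0w$. We will construct measures $\nu_j$ on the unit ball of $w^\perp$ whose means $y_j$ satisfy

$$\langle u_j,y_j\rangle\ge\max\{\lambda R,\,t_j\}. \tag{A.7}$$

The right side exceeds $\varepsilon_0\cot\theta_j$. Hence (A.7) gives the strict inequalities $\langle z_j,y_j\rangle>\langle z_j,\varepsilon_0w\rangle$. Since $y_j\perp w$, the height is $\varepsilon_0$.

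**Step 2: Ordinary sources.** Let $p$ be the measure of a cap $\{\langle\cdot,u\rangle\ge\lambda R\}$ on the unit sphere of $w^\perp$. By concavity, $1-\lambda^2R^2\ge(1-R^2)^{\lambda^2}$. So (A.1) and (A.2) give

$$p\ge\frac{C^{-\lambda^2}}{6\sqrt{2\log C}}\ge\frac4C .$$

By the law of large numbers, some finite subset of this sphere has at least a $p/2$ fraction of its points in each of the caps centered at $u_1,\dots,u_n$. For ordinary $j$, let $\nu_j$ be uniform on the points in its cap. Then (A.7) holds. All these measures are dominated by $2/p$ times the uniform distribution on the subset, which has mass at most $C/2$.

**Step 3: Exceptional sources.** Give index $j$ the weight $t_j^2\le1$. Start from singleton groups and merge two groups whenever both have weight at most $1/2$. At the end, every group has weight at most $1$, and at most one has weight at most $1/2$. By (A.6), there are at most $C/50+1$ groups.

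Fix a group $I$. For independent uniform signs $\sigma=(\sigma_i)_{i\in I}$, put

$$v_\sigma=\sum_{i\in I}\sigma_it_iu_i,\qquad\text{so that}\qquad\mathbb E\|v_\sigma\|\le\Big(\sum_{i\in I}t_i^2\Big)^{1/2}\le1 .$$

For $j\in I$, define $\nu_j$ as follows. Each $\sigma$ with $v_\sigma\ne0$ contributes mass $2^{-|I|}\|v_\sigma\|$ at the point $\sigma_jv_\sigma/\|v_\sigma\|$. The remaining mass $1-\mathbb E\|v_\sigma\|$ is placed at the origin. The mean of $\nu_j$ is $\mathbb E[\sigma_jv_\sigma]=t_ju_j$, so (A.7) holds.

To dominate all measures in the group, place the mass $2^{-|I|}\|v_\sigma\|$ at both points $\pm v_\sigma/\|v_\sigma\|$ and keep the mass at the origin. The total is $1+\mathbb E\|v_\sigma\|\le2$.

Altogether, $\nu_*$ and all $\nu_j$ are dominated by a measure of mass at most

$$1+C/2+2(C/50+1)\le C .$$

They form a screen of height $\varepsilon_0$, and Lemma A.1 gives $\operatorname{Reg}_C(Z,w)>\varepsilon$.

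**Step 4: One environment for all lists.** The screen inequalities are strict, so the same measures and target work for an open neighborhood of the list. The set of lists of $n$ unit vectors is compact, so finitely many screens suffice.

Take the disjoint union of their environments from Lemma A.1, with $x_0=0$ and $\gamma^2\varepsilon_0>\varepsilon$. Its coverage is at most $C$. Given a list, start at $s_0$ in a component whose strict inequalities it satisfies. No optimal source takes the extra action at $s_2$. Every source therefore earns $0$ on that component's target, while the optimum is $\gamma^2\varepsilon_0>\varepsilon$. ∎

### A.6 Nonlinear Risks and Arbitrary Training

**Proof of Corollary 4.4.** Suppose some $\psi^\pi$ were farther than $\varepsilon$ from the hull of the $\psi^{\pi_j}$. Separation would give a unit vector $u$ with $\langle u,\psi^\pi-\psi^{\pi_j}\rangle>\varepsilon$ for all $j$. This contradicts Lemma A.1 and Theorem 4.3(i).

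Every policy is therefore matched by a mixture to within $\varepsilon$ in successor features. Passing to that mixture changes the return by at most $\|w\|\varepsilon$ and the risk by at most $L\varepsilon$. This proves both guarantees for the mixture selected in Step 3 of Algorithm 1.

The measure $\bar d=\sum_j\omega_jd^{\pi_j}$ satisfies the linear occupancy flow equations. Step 4 plays $\pi(a\mid s)=\bar d(s,a)/\sum_{a'}\bar d(s,a')$, with an arbitrary choice where the denominator vanishes. So $\bar d$ solves the flow equations of this policy. Their solution is unique because $\gamma<1$, and hence $\bar d$ is the deployed occupancy. ∎

**Proof of Theorem 4.5.** Let $m=\lfloor1/(25\varepsilon^2)\rfloor\ge1/(50\varepsilon^2)$. By the assumption on $d$, the space $\mathbb R^d$ contains $m$ orthogonal subspaces of dimension $D=\lceil16\log C\rceil$. In the $i$-th subspace, choose unit vectors $v_{i,1},\dots,v_{i,C}$ with pairwise inner products at most $1/2$. Random vectors succeed with positive probability, since each pair fails with probability at most $e^{-D/8}\le C^{-2}$.

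The initial state moves to a uniformly random context $i\in[m]$. There, action $a\in[C]$ leads to an absorbing state labeled $v_{i,a}$. All other labels are $0$, and $\gamma^2=4/5$. Coverage is at most $C$.

For $\mathbf a\in[C]^m$, consider the unit target $w_{\mathbf a}=m^{-1/2}\sum_iv_{i,a_i}$. A policy that uses the action distribution $\pi(\cdot\mid i)$ in context $i$ has regret at least

$$\frac{\gamma^2}{2\sqrt m}\Big(1-\frac1m\sum_i\pi(a_i\mid i)\Big).$$

Since $\varepsilon\le1/(5\sqrt m)$, regret at most $\varepsilon$ forces $\sum_i\pi(a_i\mid i)\ge m/2$.

Draw $\mathbf a$ uniformly. The inequality $C^y\le1+(C-1)y$ on $[0,1]$ gives $\mathbb E\,C^{\sum_i\pi(a_i\mid i)}\le2^m$. By Markov's inequality, one policy is $\varepsilon$-optimal for at most a $(4/C)^{m/2}$ fraction of the targets.

An $\varepsilon$-accurate hull contains an $\varepsilon$-optimal point for each target, and by linearity one of its generating policies is then $\varepsilon$-optimal. Hence

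$$n\ge(C/4)^{m/2}\ge C^{m/4}\ge C^{1/(200\varepsilon^2)}.\qquad∎$$
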